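\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\title{An exact step-size threshold for strong convergence of the extragradient algorithm for split equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extragradient algorithm of Dinh, Son and Anh for split equilibrium and fixed point problems converges weakly for all admissible step sizes $\lambda_k$. We ask for which step sizes it converges in norm when the data are linear, or more generally monotone and symmetric. If $\lambda_k$ tends to $\lambda$ in a regular way and the other parameters are constant, then norm convergence holds for all such problems if and only if $\sum_k k^{-2}(\lambda_k-\lambda)^{-2}=\infty$. Thus $\lambda_k=\lambda+k^{-1/2}$ always gives strong convergence, whereas $\lambda_k=\lambda+k^{-1/3}$ fails for a pair of compact skew-adjoint operators. We also show that monotonicity cannot be weakened to pseudomonotonicity, and that a quasi-periodic product of two linear resolvents can diverge in norm.

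\medskip\noindent
\textbf{Mathematics Subject Classification} 47H05, 47H09, 47J25, 65K15
\end{abstract}

\section{Introduction}

In what follows, $\HH_1$ and $\HH_2$ are real Hilbert spaces, and the arrows $\to$ and $\rightharpoonup$ indicate norm and weak convergence. We are given nonempty closed convex sets $C\subset\HH_1$ and $Q\subset\HH_2$, a bounded linear operator $A:\HH_1\to\HH_2$, bifunctions $f:C\times C\to\R$ and $g:Q\times Q\to\R$, and nonexpansive mappings $S:C\to C$ and $T:Q\to Q$. Write $\Sol(C,f)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$. Problem (SEPNM) of Dinh, Son and Anh \cite{DSA} asks for a point of
\[
\Omega=\{x\in\Sol(C,f)\cap\Fix(S):\ Ax\in\Sol(Q,g)\cap\Fix(T)\}.
\]
The case $S=I$, $T=I$ is the split equilibrium problem (SEP) of Moudafi \cite{Mou}.

He \cite{He} solved (SEP) using the resolvents of $f$ and $g$ with one common parameter sequence. In \cite{DSA} the resolvent of $f$ is replaced by an extragradient step, which has a parameter sequence of its own:
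\begin{equation}\label{alg}
\begin{cases}
y^k=\arg\min\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2: y\in C\},\\
z^k=\arg\min\{\lambda_kf(y^k,y)+\frac12\|y-x^k\|^2: y\in C\},\\
t^k=(1-\alpha)z^k+\alpha Sz^k,\\
u^k=T^g_{\alpha_k}At^k,\\
x^{k+1}=P_C\hat x^k,\quad\text{where }\hat x^k=t^k+\mu A^*(Tu^k-At^k).
\end{cases}
\end{equation}
Here $T^g_r$ is the resolvent of $g$. Weak convergence is proved in \cite{DSA} with no restriction on how $\lambda_k$ and $\alpha_k$ move within their ranges. To obtain strong convergence, the authors add a projection onto a set with a growing number of constraints.

For general data one should expect some such modification to be needed, in view of Hundal's example \cite{Hun}. For linear data the known results point the other way. Baillon, Bruck and Reich \cite{BBR} proved that the iterates of an averaged mapping converge in norm when the mapping is linear, or merely odd. In the linear case, Bauschke and Gao \cite{BG} allowed variable relaxation parameters. Bartz, Bauschke and Gao \cite{BBG} then obtained norm convergence under the same divergent-series condition that gives weak convergence. Sakai \cite{Sak} proved that products of finitely many orthogonal projections converge in norm whenever their order is quasi-periodic. The divergent products of Paszkiewicz \cite{Pas} and of Kopeck\'a and M\"uller \cite{KM} therefore need an irregular order, whereas the order in \eqref{alg} is cyclic.

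This raises the following question. \emph{For which parameter sequences does \eqref{alg} itself converge strongly on every linear problem?} We show that even a monotone convergent sequence of step sizes can destroy strong convergence, and we find the threshold. If $\alpha_k$ is constant and $\lambda_k\to\lambda$ regularly, in the sense of Section 2, the necessary and sufficient condition is
\begin{equation}\label{crit}
\sum_k\frac1{k^2(\lambda_k-\lambda)^2}=\infty .
\end{equation}
For $\lambda_k=\lambda\pm k^{-\gamma}(\log k)^\beta$ with $\gamma>0$, this means that either $\gamma>\frac12$, or $\gamma=\frac12$ and $\beta\le\frac12$. The same condition governs nonlinear monotone problems with symmetric data.

The proof of sufficiency starts from the idea of \cite{BBR} of controlling $\ip{x^k}{x^{k+h}}$. With variable parameters we obtain this control only after averaging over $h$. The counterexample shares with \cite{Hun,Pas,KM} the idea of making the iterates follow a curve on the unit sphere. In our case the order and the step sizes are prescribed, so we fix the curve and solve for the operators, by means of divided differences in a reproducing kernel space.

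Section 2 contains the assumptions and definitions. Sufficiency is proved in Section 3, for a wider class of parameters. Section 4 contains the proof of necessity and its consequences.

\section{Preliminaries}

We write $a\lesssim b$ if $a\le cb$ with a constant $c>0$ independent of the running indices and variables. The symbols $O(\cdot)$ and $\asymp$ are used in the same sense. Every problem considered below satisfies the hypotheses of \cite{DSA}, which are as follows.

\medskip\noindent
\textbf{Assumptions $A$.} The bifunction $g$ vanishes on the diagonal and is monotone, that is, $g(u,v)+g(v,u)\le0$. It is upper hemicontinuous in $u$, and convex and lower semicontinuous in $v$.

\medskip\noindent
\textbf{Assumptions $B$.} The bifunction $f$ vanishes on the diagonal and is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. It is jointly weakly sequentially continuous, and it is convex and subdifferentiable in $y$. For some $c_1,c_2>0$,
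\begin{equation}\label{lip}
f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\qquad(x,y,z\in C).
\end{equation}

The resolvent $T^g_ru$ is the unique $w\in Q$ such that $r\,g(w,v)\ge\ip{u-w}{v-w}$ for all $v\in Q$. The parameters in \eqref{alg} always satisfy
\[
0<\inf\lambda_k\le\sup\lambda_k<\infty,\qquad \inf\alpha_k>0,\qquad 0<\alpha<1,\qquad\mu>0 .
\]
They are \emph{admissible} for a given problem if, in addition, $2\max\{c_1,c_2\}\sup\lambda_k<1$ and $\mu\|A\|^2<1$.

\begin{lemma}[\cite{DSA}]\label{L:dsa}
Let the parameters be admissible, $x^1\in C$ and $x^*\in\Omega$. Then $\{x^k\}$ converges weakly to a point of $\Omega$, and
\begin{multline*}
\|x^k-y^k\|^2+\|y^k-z^k\|^2+\|z^k-Sz^k\|^2+\|u^k-At^k\|^2+\|Tu^k-At^k\|^2\\
+\|\hat x^k-x^{k+1}\|^2\lesssim\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2 .
\end{multline*}
\end{lemma}

The convergence is Theorem 1 of \cite{DSA}. The estimate combines Lemma 7(ii), (3.12) and (3.21) there. Its last term comes from using $\|x^{k+1}-x^*\|^2\le\|\hat x^k-x^*\|^2-\|\hat x^k-x^{k+1}\|^2$ in the first step of (3.12).

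A problem is \emph{symmetric} if $C=-C$, $Q=-Q$, the mappings $S,T$ are odd, and
\[
f(-x,-y)=f(x,y),\qquad g(-u,-v)=g(u,v).
\]
Then $0\in\Omega$, because $f(0,\cdot)$ and $g(0,\cdot)$ are even and convex. A problem is \emph{linear} if $C=\HH_1$, $Q=\HH_2$, the mappings $S,T$ are linear, and each bifunction has the form $\ip{Xx}{y-x}$ with $X$ bounded, linear and monotone. Linear problems are symmetric and have monotone $f$.

We next describe the parameter sequences. Two sequences in $\R^d$ are \emph{equivalent}, written $p_k\simeq\bar p_k$, if
\begin{equation}\label{equiv}
p_k=\bar p_k+q_k+\nu_{k+1}-\nu_k,\qquad\sum_k|q_k|^2<\infty,\quad\sup_k|\nu_k|<\infty .
\end{equation}
For a sequence $\{\bar p_k\}$ of bounded variation put
\[
\tau_k=\sum_{j\ge k}|\bar p_{j+1}-\bar p_j|,\qquad\Delta_n=\tau_1+\dots+\tau_n,
\]
and consider the condition
\begin{equation}\label{D}
\sum_n(1+\Delta_n)^{-2}=\infty .\tag{D}
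\end{equation}
A sequence is \emph{steady} if it is equivalent to a sequence of bounded variation satisfying \eqref{D}. Periodic sequences are steady, and steady sequences are bounded. None of these notions is affected by changing finitely many terms.

A bounded $C^5$ function $\varphi:[t_0,\infty)\to\R$, $t_0\ge1$, is \emph{regular} if $\varphi'$ has no zero, the functions $t^i\varphi^{(i+1)}(t)/\varphi'(t)$, $1\le i\le4$, are bounded, and the first of them has a limit at infinity. For example, $\lambda+ct^{-\gamma}(\log t)^\beta$ is regular for large $t$ if $c\ne0$ and $\gamma>0$. A regular function is monotone, so $\varphi(\infty)$ exists. We put
\[
\Sigma(\varphi)=\sum_{k\ge t_0}\frac1{k^2(\varphi(k)-\varphi(\infty))^2}.
\]

\begin{lemma}\label{L:reg}
Let $\varphi$ be regular. If $\Sigma(\varphi)=\infty$, then $\{\varphi(k)\}$ satisfies \eqref{D}. If $\Sigma(\varphi)<\infty$, then $\int_{t_0}^\infty(t^2\varphi'(t))^{-2}\,dt<\infty$.
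\end{lemma}

\begin{proof}
Let $t\varphi''(t)/\varphi'(t)\to-1-\gamma$, so that $|\varphi'(t)|=t^{-1-\gamma+o(1)}$. Put $\delta(t)=|\varphi(t)-\varphi(\infty)|=\int_t^\infty|\varphi'|$. Then $\tau_k=\delta(k)$ for $k\ge t_0$.

If $\gamma>\frac12$, then $\delta(t)\lesssim t^{-1/2}$ and $\Delta_n\lesssim\sqrt n$. Hence $\Sigma(\varphi)=\infty$ and \eqref{D} holds. If $\gamma<\frac12$, the integral converges, and so does $\Sigma(\varphi)$ because $\delta(t)\gtrsim t|\varphi'(t)|$. If $\gamma=\frac12$, l'H\^opital's rule gives $\delta(t)\sim2t|\varphi'(t)|$ and $\int_{t_0}^t\delta\sim2t\delta(t)$. Then $\Delta_n\asymp n\delta(n)\asymp n^2|\varphi'(n)|$, so the two series and the integral converge or diverge together.
\end{proof}

\section{Strong convergence theorem}

\begin{theorem}\label{T:pos}
Consider a symmetric problem with monotone $f$ and admissible parameters. If the sequence $\{(\lambda_k,\alpha_k)\}\subset\R^2$ is steady, then for every $x^1\in C$ there is $\bar x\in\Omega$ such that $x^k\to\bar x$, $z^k\to\bar x$ and $u^k\to A\bar x$.
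\end{theorem}

The proof rests on the following lemma about sequences.

\begin{lemma}\label{L:gram}
Let $x^k\rightharpoonup\bar x$ in a Hilbert space, and let $x^{k+1}=x^k-\sum_{i=1}^dp_k^iv_i^k$, where $\{p_k\}\subset\R^d$ is steady. Suppose that, for a summable sequence $e_k\ge0$ and all $i,k,l$,
\begin{equation}\label{skew}
\|v_i^k\|^2\lesssim e_k,\qquad|\ip{v_i^k}{x^l}+\ip{v_i^l}{x^k}|\lesssim e_k+e_l .
\end{equation}
Then $x^k\to\bar x$.
\end{lemma}

\begin{proof}
The sequences $\{x^k\}$ and $\{p_k\}$ are bounded, and $\|x^{k+1}-x^k\|^2\lesssim e_k$. Put $E_m=\sum_{k\ge m}e_k$. Fix $h\ge0$, write $l=k+h$, and let $\beta_k=(\ip{v_i^l}{x^k})_{i\le d}\in\R^d$. All implicit constants are independent of $h$. By \eqref{skew},
\begin{equation}\label{gram}
\ip{x^{k+1}}{x^{l+1}}-\ip{x^k}{x^l}=(p_k-p_l)\cdot\beta_k+O(e_k+e_l).
\end{equation}
The case $h=0$ shows that $\|x^k\|$ has a limit $R$. Hence $\ip{x^k}{x^{k+h}}\to R^2$ for each fixed $h$.

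We have $|\beta_k|\lesssim\sqrt{e_l}$. Moreover, with an error $O(e_k+e_l+e_{l+1})$ at each step,
\[
\ip{v_i^{l+1}}{x^{k+1}}\approx\ip{v_i^{l+1}}{x^k}\approx-\ip{v_i^k}{x^{l+1}}\approx-\ip{v_i^k}{x^l}\approx\ip{v_i^l}{x^k}.
\]
Thus $\sum_{k\ge m}|\beta_{k+1}-\beta_k|\lesssim E_m$.

Decompose $p_k$ as in \eqref{equiv}, with $\{\bar p_k\}$ satisfying \eqref{D}, and sum \eqref{gram} over $k\ge m$. The terms containing $q$ contribute $O(\sqrt{E_m})$ by the Cauchy--Schwarz inequality. Those containing $\nu$ contribute $O(\sqrt{E_m})$ by summation by parts. Since $|\bar p_k-\bar p_l|\le\tau_k-\tau_l$, we get
\[
|R^2-\ip{x^m}{x^{m+h}}|\lesssim\sqrt{E_m}+\sum_{k\ge1}(\tau_k-\tau_{k+h})\sqrt{e_{k+h}} .
\]
Averaging over $h=1,\dots,n$ gives
\begin{equation}\label{avg}
\Big|R^2-\Big\langle x^m,\frac1n\sum_{h=1}^nx^{m+h}\Big\rangle\Big|\lesssim\sqrt{E_m}+\sum_l\pi_l\sqrt{e_l},
\end{equation}
where $\pi_l=\frac1n\sum_{h=1}^{\min\{n,l-1\}}(\tau_{l-h}-\tau_l)$. As $\tau_k$ decreases to $0$,
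\[
0\le\pi_l\le\frac{\Delta_n}n,\qquad\sum_l\pi_l=\frac1n\sum_{h=1}^n\Delta_h\le\Delta_n .
\]
Consequently $\sum_l\pi_l\sqrt{e_l}\le\Delta_n\rho_n$, where $\rho_n$ is the mean of the $n$ largest terms of $\{\sqrt{e_l}\}$. Hardy's inequality gives $\sum_n\rho_n^2\le4E_1$. Together with \eqref{D}, this forces $\liminf_n\Delta_n\rho_n=0$.

Letting $n\to\infty$ in \eqref{avg} along a suitable subsequence, we obtain $|R^2-\ip{x^m}{\bar x}|\lesssim\sqrt{E_m}$. As $m\to\infty$ this yields $\|\bar x\|=R$, and therefore $x^k\to\bar x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:pos}]
Apply Lemma \ref{L:dsa} with $x^*=0$. Then $x^k\rightharpoonup\bar x\in\Omega$, and $e_k=\|x^k\|^2-\|x^{k+1}\|^2$ is nonnegative and summable. We have
\begin{equation}\label{dec}
x^k-x^{k+1}=\lambda_kv_1^k+\alpha_kv_2^k+v_3^k,
\end{equation}
where
\begin{gather*}
v_1^k=\frac{x^k-z^k}{\lambda_k},\qquad
v_2^k=\frac{\mu A^*(At^k-u^k)+(\hat x^k-x^{k+1})}{\alpha_k},\\
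v_3^k=\alpha(z^k-Sz^k)+\mu A^*(u^k-Tu^k).
\end{gather*}
By Lemma \ref{L:dsa}, $\|v_i^k\|^2\lesssim e_k$. Also, $y^k$, $z^k$ and $x^{k+1}$ lie within $O(\sqrt{e_k})$ of $x^k$, and $u^k$ lies within $O(\sqrt{e_k})$ of $Ax^k$. We claim that for $\sigma=\pm1$ and $i=1,2,3$,
\begin{equation}\label{mono}
\ip{v_i^k}{\sigma x^l-x^k}+\ip{v_i^l}{\sigma x^k-x^l}\lesssim e_k+e_l .
\end{equation}

For $i=1$, the optimality conditions of the two subproblems read
\begin{align*}
\lambda_k[f(x^k,y)-f(x^k,y^k)]&\ge\ip{x^k-y^k}{y-y^k},\\
\lambda_k[f(y^k,y)-f(y^k,z^k)]&\ge\ip{x^k-z^k}{y-z^k}\qquad(y\in C).
\end{align*}
The first, with $y=z^k$, and \eqref{lip} give $-f(y^k,z^k)\lesssim e_k$. The second, with $y=\sigma y^l$, then gives
\[
\ip{v_1^k}{\sigma x^l-x^k}\le f(y^k,\sigma y^l)+O(e_k+e_l).
\]
Add the same inequality with $k$ and $l$ interchanged. By symmetry and monotonicity,
\[
f(y^k,\sigma y^l)+f(y^l,\sigma y^k)=f(y^k,\sigma y^l)+f(\sigma y^l,y^k)\le0,
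\]
and \eqref{mono} follows.

For $i=2$, the definition of $u^k$ and the inequality $\ip{\hat x^k-x^{k+1}}{\sigma x^{l+1}-x^{k+1}}\le0$ give
\[
\ip{v_2^k}{\sigma x^l-x^k}\le\mu g(u^k,\sigma u^l)+O(e_k+e_l),
\]
and we conclude in the same way.

For $i=3$, since $S$ and $T$ are odd, the left side of \eqref{mono} differs by $O(e_k+e_l)$ from
\[
-\alpha\ip{(I-S)z^k-(I-S)(\sigma z^l)}{z^k-\sigma z^l}
-\mu\ip{(I-T)u^k-(I-T)(\sigma u^l)}{u^k-\sigma u^l}.
\]
This is nonpositive because $I-S$ and $I-T$ are monotone. The claim is proved.

Taking $l=k$ and $\sigma=-1$ in \eqref{mono}, we find $-\ip{v_i^k}{x^k}\lesssim e_k$. On the other hand, \eqref{dec} gives
\[
\lambda_k\ip{v_1^k}{x^k}+\alpha_k\ip{v_2^k}{x^k}+\ip{v_3^k}{x^k}
=\tfrac12\big(e_k+\|x^k-x^{k+1}\|^2\big)\lesssim e_k .
\]
The weights are bounded and bounded away from zero, so $|\ip{v_i^k}{x^k}|\lesssim e_k$ for each $i$. Now \eqref{mono}, with both signs, yields \eqref{skew}.

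Lemma \ref{L:gram} with $p_k=(\lambda_k,\alpha_k,1)$ shows that $x^k\to\bar x$. The assertions about $z^k$ and $u^k$ follow.
\end{proof}

For (SEP) it is enough to control the ratio of the two parameters. In particular, if they coincide, as in He's method, they may vary arbitrarily within the admissible range.

\begin{corollary}\label{C:ratio}
Consider a symmetric problem with monotone $f$, $S=I$, $T=I$ and admissible parameters. Suppose that $\{\alpha_k\}$ is bounded and that $r_k=\lambda_k/\alpha_k$ has bounded variation and satisfies \eqref{D}. Then the conclusion of Theorem \ref{T:pos} holds.
\end{corollary}

\begin{proof}
The derivation of \eqref{skew} above used steadiness only to bound $\{\alpha_k\}$, so it remains valid, and now $v_3^k=0$. Put $a=\sup\alpha_k$, and let $k_n$ be the least $k$ with $\sum_{j<k}\alpha_j\ge(n-1)a$. The blocks $I_n=\{k_n,\dots,k_{n+1}-1\}$ are nonempty and have bounded length. Put
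\[
P_n^1=\sum_{k\in I_n}\lambda_k,\qquad P_n^2=\sum_{k\in I_n}\alpha_k .
\]
Then $x^{k_{n+1}}=x^{k_n}-P_n^1V_1^n-P_n^2V_2^n$, where $V_i^n$ is a convex combination of the $v_i^k$ with $k\in I_n$. Averaging \eqref{skew} over pairs of blocks shows that $x^{k_n}$ and $V_i^n$ satisfy \eqref{skew} with the summable sequence $\sum_{k\in I_n}e_k$.

The sequence $P_n^2-a$ has bounded partial sums. By summation by parts, so does $r_{k_n}(P_n^2-a)$. Also $\sum_n|P_n^1-r_{k_n}P_n^2|<\infty$. Hence $(P_n^1,P_n^2)\simeq a(r_{k_n},1)$, and the latter sequence satisfies \eqref{D} because $k_n\ge n$. Lemma \ref{L:gram} gives $x^{k_n}\to\bar x$. Since $\|x^k-\bar x\|$ is nonincreasing, $x^k\to\bar x$.
\end{proof}

\section{Nonconvergence theorem}

\begin{theorem}\label{T:neg}
Let $\varphi$ be regular with $\Sigma(\varphi)<\infty$. Fix parameters for which one of the sequences $\{\lambda_k\}$, $\{\alpha_k\}$ is equivalent to $\{\varphi(k)\}$. Then there are a linear problem with $\Omega=\{0\}$, for which these parameters are admissible, and a starting point such that
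\[
x^k\rightharpoonup0\qquad\text{and}\qquad\inf_k\|x^k\|>0 .
\]
If the other sequence is constant, one can take $S=I$ and $T=I$.
\end{theorem}

We need two lemmas. The first produces an approximate orbit, and the second finds a true orbit near it. In both, $\varphi$ is as in the theorem. Given operators $F$ and $W$, we write $N(x)=\|Fx\|+\|Wx\|$.

\begin{lemma}\label{L:curve}
For every $\varepsilon>0$ there are a separable Hilbert space $\HH$, compact skew-adjoint operators $F,W$ on $\HH$ of norm at most $\varepsilon$, and unit vectors $\xi^k\rightharpoonup0$ such that
\begin{equation}\label{pseudo}
\sum_{k\ge t_0}N(\xi^k)^2<\infty,\qquad
\sum_{k\ge t_0}\|\xi^{k+1}-\xi^k+(W+\varphi(k)F)\xi^k\|<\infty .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the curve.} Let $\HH$ be the Sobolev space $H^2(\R)$, normed so that
\[
U=32^{-1/2}\big(4-d^2/dw^2\big):\HH\to L^2(\R)
\]
is unitary. Put $G(v)=(1+2|v|)e^{-2|v|}$. Then $G\in C^2$, $G''$ is Lipschitz, and $|G^{(i)}(v)|\lesssim e^{-|v|}$ for $v\ne0$ and $i\le4$. The only discontinuity of $G'''$ is a jump of size $32$ at $0$, and $U^2G$ is the Dirac mass at $0$. Thus $\xi(s)=G(\cdot-s)$ satisfies
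\[
\ip x{\xi(s)}=x(s)\qquad(x\in\HH).
\]
In particular, the $\xi(s)$ are unit vectors with dense span, and $\xi(s)\rightharpoonup0$ as $s\to\infty$. Define $\xi^k=\xi(\log k)$.

The bounds on $G$ give $\|G'(\cdot-\theta)-G'\|\lesssim\theta^{1/2}$ for $0\le\theta\le1$. Integrating $\xi'(s)=-G'(\cdot-s)$, we obtain
\begin{equation}\label{speed}
\xi^{k+1}-\xi^k=-k^{-1}G'(\cdot-\log k)+O(k^{-3/2}).
\end{equation}

\emph{Step 2: two symmetric multipliers.} For $s\ge s_0=\log t_0$ put
\[
\psi(s)=\varphi(e^s),\qquad\kappa(s)=e^{-s}/|\psi'(s)| .
\]
Regularity gives $|\psi^{(i)}|\lesssim|\psi'|$ for $2\le i\le5$. Hence $|\psi'|$ and $\kappa$ vary by at most a constant factor on intervals of length one. Since $\psi$ is bounded and monotone, it follows that $\psi'$ is bounded. Using Lemma \ref{L:reg} we get
\begin{equation}\label{kappa}
\int_{s_0}^\infty e^s\kappa(s)^2\,ds<\infty,\qquad e^{-s}\lesssim\kappa(s)\lesssim e^{-s/2}.
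\end{equation}
For $s,w\ge s_0$ define, extending by continuity to the diagonal,
\[
m_F(s,w)=\frac{e^{-s}-e^{-w}}{\psi(s)-\psi(w)},\qquad m_W(s,w)=e^{-s}-\psi(s)m_F(s,w).
\]
These are the slope and the intercept of the line through $(\psi(s),e^{-s})$ and $(\psi(w),e^{-w})$. Both are therefore symmetric in $(s,w)$. With $s\wedge w=\min\{s,w\}$, we claim that for multi-indices $|\iota|\le4$,
\begin{equation}\label{mult}
|\partial^\iota m_F(s,w)|+|\partial^\iota m_W(s,w)|\lesssim\kappa(s\wedge w).
\end{equation}
Indeed,
\[
m_F(s,w)=-\int_0^1e^{-w-\theta(s-w)}\,d\theta\Big/\int_0^1\psi'(w+\theta(s-w))\,d\theta,
\]
so $m_F\in C^4$. If $|s-w|\le1$, this numerator and its derivatives are $O(e^{-s})$. The denominator has modulus $\asymp|\psi'(s)|$, and its derivatives up to order four are $O(|\psi'(s)|)$. If $|s-w|\ge1$, we use the original quotient. Then $|\psi(s)-\psi(w)|\gtrsim|\psi'(s)|+|\psi'(w)|$, so the denominator again dominates its derivatives, while the numerator and its derivatives are $O(e^{-(s\wedge w)})$. In both cases the quotient rule gives the bound for $m_F$. The bound for $m_W$ follows from \eqref{kappa}, since $\psi$ and its derivatives are bounded.

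\emph{Step 3: an antisymmetric kernel.} Fix an even smooth probability density supported in $[-1,1]$, and let $h_n$ be the corresponding mollification of $G'$ at scale $n^{-4}$. Then $h_n$ is odd, and
\begin{align*}
|h_n^{(i)}(v)-G^{(i+1)}(v)|&\lesssim\big(n^{-4}+\mathbf 1_{\{|v|\le n^{-4}\}}\big)e^{-|v|}&&(i\le2,\ v\ne0),\\
|h_n^{(i)}(v)|&\lesssim n^8e^{-|v|}&&(i\le4).
\end{align*}
Take a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For an integer $J\ge s_0+2$ put
\[
\Gamma(s,w)=\sum_{i,j\ge J}\chi(s-i)\chi(w-j)\,h_{i\wedge j}(w-s).
\]
This function is smooth and antisymmetric, and it vanishes unless $s\wedge w>J-1$. Uniformly in $J$, for $i\le2$ and $|\iota|\le4$,
\begin{equation}\label{Gamma}
|\partial_w^i\Gamma(s,w)|\lesssim e^{-|s-w|},\qquad
|\partial^\iota\Gamma(s,w)|\lesssim(s\wedge w)^8e^{-|s-w|}.
\end{equation}
For $s\ge J$ we have $\sum_{i\ge J}\chi(s-i)=1$. Expanding $G'(\cdot-s)$ in the partition $\chi(\cdot-j)$ and estimating each piece in $\HH$, we get, for fixed $J$,
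\begin{equation}\label{err}
\|\Gamma(s,\cdot)-G'(\cdot-s)\|\lesssim\sum_{j\ge J}(s\wedge j)^{-2}e^{-|s-j|}+e^{J-s}=O(s^{-2}).
\end{equation}

\emph{Step 4: the operators.} Let $K$ be $m_F\Gamma$ or $m_W\Gamma$, extended by zero to $\R^2$. It is an antisymmetric $C^4$ function. By \eqref{kappa}--\eqref{Gamma}, its derivatives of order at most four are bounded by a constant multiple of
\[
(s\wedge w)^8e^{-(s\wedge w)/2}e^{-|s-w|}\,\mathbf 1_{\{s\wedge w>J-1\}} .
\]
The $L^2(\R^2)$ norm of this function tends to $0$ as $J\to\infty$. Write $U_s$, $U_w$ for $U$ acting in the indicated variable. For large $J$, the operator
\[
(\mathcal Ky)(w)=\int(U_sU_wK)(s,w)\,y(s)\,ds
\]
on $L^2(\R)$ is therefore Hilbert--Schmidt, with norm at most $\varepsilon$. Put $B=U^{-1}\mathcal KU$. The reproducing property gives $B\xi(s)=K(s,\cdot)$. Thus $\ip{B\xi(s)}{\xi(w)}=K(s,w)$, and $B^*=-B$. Let $F$ and $W$ be the operators obtained in this way from $m_F\Gamma$ and $m_W\Gamma$.

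By the definition of $m_W$,
\[
(W+\psi(s)F)\xi(s)=e^{-s}\Gamma(s,\cdot).
\]
Take $s=\log k$ and use \eqref{speed} and \eqref{err}. The terms of the second series in \eqref{pseudo} are then $O(k^{-1}(\log k)^{-2})$, so it converges. Finally, \eqref{mult} and \eqref{Gamma} give
\[
N(\xi(s))^2\lesssim\int_{s_0}^\infty\kappa(s\wedge w)^2e^{-2|s-w|}\,dw
\le\kappa(s)^2+e^{-2s}\int_{s_0}^se^{2w}\kappa(w)^2\,dw .
\]
Sum over $s=\log k$ and use $\sum_{k\ge e^w}k^{-2}\lesssim e^{-w}$. The result is at most a constant times the integral in \eqref{kappa}, so the first series converges too.
\end{proof}

\begin{lemma}\label{L:shadow}
Let $p_k\simeq\varphi(k)$ with $\inf p_k>0$. Let $\omega_k$ and $\tilde\omega_k$ be taken from a finite set of real power series with positive radius of convergence, each of the form
\begin{equation}\label{symb}
\omega(\zeta)=1-\zeta+a_\omega\zeta^2+\cdots,\qquad a_\omega>\tfrac12 .
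\end{equation}
Let $M_k$ denote the product of $\omega_k(p_kF)$ and $\tilde\omega_k(W)$ in either prescribed order. For every sufficiently small $\varepsilon>0$ there are a separable Hilbert space $\HH$, compact skew-adjoint $F,W$ of norm at most $\varepsilon$ with $\ker F\cap\ker W=\{0\}$, and a sequence $x^{k+1}=M_kx^k$, $k\ge1$, such that $x^k\rightharpoonup0$ and $\inf\|x^k\|>0$.
\end{lemma}

\begin{proof}
Take $\HH,F,W,\xi^k$ from Lemma \ref{L:curve}. The sequence $\{p_k\}$ is bounded, so for small $\varepsilon$ every $M_k$ is defined and invertible.

If $X$ is skew-adjoint and of small norm, then
\[
\omega(X)^*\omega(X)=\omega(-X)\omega(X)=I+(2a_\omega-1)X^2+X^4r(X)
\]
for a power series $r$. Hence $\|\omega(X)x\|^2\le\|x\|^2-(a_\omega-\frac12)\|Xx\|^2$. We also have $\|\omega(X)x-x\|\lesssim\|Xx\|$. Applying these two facts to the factors of $M_k$, we find $c>0$ such that
\begin{equation}\label{diss}
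\|M_kx\|^2\le\|x\|^2-cN(x)^2,\qquad N(M_kx)\lesssim N(x).
\end{equation}
Write $M_k=I-W-p_kF+R_k$. Then $R_k$ is a sum of three terms $XYX'$ with $X,X'\in\{F,W\}$ and $Y$ uniformly bounded. By skew-adjointness,
\begin{equation}\label{second}
|\ip{R_kx}y|\lesssim N(x)N(y),\qquad|\ip{(M_k-I)x}y|\lesssim\|x\|N(y).
\end{equation}

Write $p_k=\varphi(k)+q_k+\nu_{k+1}-\nu_k$ as in \eqref{equiv}, and put $\tilde\xi^k=\xi^k-\nu_kF\xi^k$. Then $\tilde\xi^k-\xi^k\to0$. A direct computation gives $M_k\tilde\xi^k-\tilde\xi^{k+1}=a^k+b^k$, where
\begin{align*}
a^k&=-\big[\xi^{k+1}-\xi^k+(W+\varphi(k)F)\xi^k\big]-q_kF\xi^k,\\
b^k&=R_k\xi^k-\nu_k(M_k-I)F\xi^k+\nu_{k+1}F(\xi^{k+1}-\xi^k).
\end{align*}
By \eqref{pseudo}, $\sum\|a^k\|<\infty$ and the sequence $\theta_k=N(\xi^k)+\|\xi^{k+1}-\xi^k\|$ is square summable. By \eqref{second}, $|\ip{b^k}y|\lesssim\theta_kN(y)$ for all $y$, and so $\|b^k\|\lesssim\theta_k$.

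Fix a large $k_0$. Let $\{x^k\}_{k\ge1}$ be the orbit with $x^{k_0}=\tilde\xi^{k_0}$, and put $d^k=x^k-\tilde\xi^k$. Then $d^{k+1}=M_kd^k+b^k+a^k$. By \eqref{diss},
\[
\|M_kd^k+b^k\|^2\le\|d^k\|^2-cN(d^k)^2+O\big(\theta_kN(d^k)+\theta_k^2\big)\le\|d^k\|^2+c'\theta_k^2,
\]
with $c'$ independent of $k$ and $k_0$. Induction now gives
\[
\|d^k\|\le\Big(c'\sum_{j=k_0}^{k-1}\theta_j^2\Big)^{1/2}+\sum_{j=k_0}^{k-1}\|a^j\|\qquad(k\ge k_0).
\]
For $k_0$ large enough we thus have $\|x^k-\xi^k\|\le\frac14$ for all $k\ge k_0$.

It remains to remove $Z=\ker F\cap\ker W$. Each $M_k$ fixes $Z$ pointwise, and $F$ and $W$ map into $Z^\perp$. So $\bar x=P_Zx^k$ does not depend on $k$. From $\|\bar x\|^2=\ip{x^k}{\bar x}$ and $\xi^k\rightharpoonup0$ we get $\|\bar x\|\le\frac14$. Hence $x^k-\bar x$ is an orbit in $Z^\perp$ with norms at least $\frac12$. By \eqref{diss}, $N(x^k)\to0$, so the weak cluster points of this orbit lie in $Z\cap Z^\perp=\{0\}$. Replacing $\HH$ by $Z^\perp$ completes the proof.
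\end{proof}

\begin{proof}[Proof of Theorem \ref{T:neg}]
Let $X_1,X_2,X_3$ be compact skew-adjoint operators of small norm on a Hilbert space $\HH$. Take $C=Q=\HH_1=\HH_2=\HH$, $A=(2\mu)^{-1/2}I$, $T=I$, and
\[
f(x,y)=\ip{X_1x}{y-x},\qquad g(u,v)=2\ip{X_2u}{v-u},\qquad S=e^{-X_3/\alpha}.
\]
Both bifunctions are monotone, and $S$ is an isometry. Compactness of $X_1$ makes $f$ jointly weakly sequentially continuous, and \eqref{lip} holds for any $c_1,c_2\ge\|X_1\|/2$. So Assumptions $A$ and $B$ hold, the parameters are admissible, and $\Omega=\bigcap_i\ker X_i$.

The iteration \eqref{alg} becomes
\[
x^{k+1}=\omega^{(2)}(\alpha_kX_2)\,\omega^{(3)}(X_3)\,\omega^{(1)}(\lambda_kX_1)\,x^k,
\]
where
\[
\omega^{(1)}(\zeta)=1-\zeta+\zeta^2,\qquad
\omega^{(2)}(\zeta)=\frac{1+\zeta}{1+2\zeta},\qquad
\omega^{(3)}(\zeta)=1-\alpha+\alpha e^{-\zeta/\alpha}.
\]
These have the form \eqref{symb}, with $a_\omega=1$, $2$ and $1/(2\alpha)$ respectively.

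If $\lambda_k\simeq\varphi(k)$, apply Lemma \ref{L:shadow} with $(X_1,X_2,X_3)=(F,0,W)$, or with $(F,W/\alpha_1,0)$ when $\{\alpha_k\}$ is constant. If $\alpha_k\simeq\varphi(k)$, apply it with $(0,F,W)$, or with $(W/\lambda_1,F,0)$ when $\{\lambda_k\}$ is constant.
\end{proof}

The two theorems and Lemma \ref{L:reg} together give the criterion \eqref{crit}.

\begin{corollary}\label{C:iff}
Let one of the sequences $\{\lambda_k\}$, $\{\alpha_k\}$ be constant, and let the other be equivalent to $\{\varphi(k)\}$ with $\varphi$ regular. Among the problems for which the parameters are admissible, the following are equivalent:
\begin{itemize}
\item[(a)] \eqref{alg} converges strongly for every symmetric problem with monotone $f$ and every starting point;
\item[(b)] \eqref{alg} converges strongly for every linear problem with $S=I$, $T=I$ and every starting point;
\item[(c)] $\Sigma(\varphi)=\infty$.
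\end{itemize}
\end{corollary}

In \cite{DSA} the bifunction $f$ is only pseudomonotone. Theorem \ref{T:pos} does not extend to that class, because a positive factor in $f$ can imitate a drifting step size.

\begin{corollary}\label{C:pseudo}
For any constant parameters there is a symmetric problem with pseudomonotone $f$, for which they are admissible, such that some orbit of \eqref{alg} does not converge in norm.
\end{corollary}

\begin{proof}
Let $\lambda_k\equiv\lambda$ and $\varphi(t)=\lambda(1+t^{-1/3})$. For small $\varepsilon$, Lemma \ref{L:shadow} provides $F$, $W$ and a norm-divergent orbit
\[
x^{k+1}=\omega^{(3)}(W)\,\omega^{(1)}(\varphi(k)F)\,x^k,
\]
which we scale so that $\|x^k\|\le1$. Put $\Psi(r)=r(1+|r|^3)^{-1/3}$. Choose an integer $k_0$ so large that the odd function $r+(\Psi(r)-r)/\alpha$ has derivative in $[0,1]$ for $|r|\le k_0^{-1/3}$.

Take $\HH_1=\HH_2=Q=\HH\times\R$, $A=(2\mu)^{-1/2}I$, $g=0$, $T=I$, and
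\begin{gather*}
C=\{(x,r):\|x\|\le2,\ |r|\le k_0^{-1/3}\},\qquad
f((x,r),(y,r'))=(1+|r|)\ip{Fx}{y-x},\\
S(x,r)=\big(e^{-W/\alpha}x,\ r+(\Psi(r)-r)/\alpha\big).
\end{gather*}
The data are symmetric, and $S$ is a nonexpansive self-map of $C$. The bifunction $f$ has the sign of $\ip{Fx}y=-\ip{Fy}x$, so it is pseudomonotone. It is jointly weakly sequentially continuous and satisfies \eqref{lip} with $c_1=c_2=2\varepsilon$. Thus the parameters are admissible for small $\varepsilon$.

At the point $(x^k,k^{-1/3})$ with $k\ge k_0$, the unconstrained minimizers of both subproblems lie in $C$. Since $\Psi(k^{-1/3})=(k+1)^{-1/3}$, one step of \eqref{alg} sends this point to $(x^{k+1},(k+1)^{-1/3})$. So the orbit starting at $(x^{k_0},k_0^{-1/3})$ diverges in norm.
\end{proof}

Our last corollary shows that Sakai's theorem \cite{Sak} does not extend from orthogonal projections to linear firmly nonexpansive mappings, even when there are only two.

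\begin{corollary}\label{C:sakai}
There are compact skew-adjoint operators $F,W$ on $\ell^2$, a point $x$, and a sequence $\{i_n\}\subset\{1,2\}$ taking both values in any three consecutive terms, such that $J_{i_n}\cdots J_{i_1}x$ does not converge in norm. Here $J_1=(I+F)^{-1}$ and $J_2=(I+W)^{-1}$.
\end{corollary}

\begin{proof}
Let $\varphi(t)=1+t^{-1/3}$ and
\[
p_k=\Big\lfloor\sum_{j\le k}\varphi(j)\Big\rfloor-\Big\lfloor\sum_{j<k}\varphi(j)\Big\rfloor .
\]
Then $p_k\in\{1,2\}$ and $p_k\simeq\varphi(k)$. The functions $(1+\zeta/p)^{-p}$, $p=1,2$, have the form \eqref{symb}, with $a_\omega=1$ and $\frac34$. Apply Lemma \ref{L:shadow} to $M_k=J_2J_1^{p_k}$.
\end{proof}

\noindent\textbf{Conclusion.}
On symmetric monotone problems, algorithm \eqref{alg} converges strongly without any cutting step, provided that its parameters are steady. When one parameter is constant and the other is regular up to equivalence, the series test \eqref{crit} is exact, and linear split equilibrium problems already show this. For arbitrary parameter sequences we have proved only the sufficient conditions of Section 3.

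\begin{thebibliography}{99}
\bibitem{BBR} Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. \textbf{4}, 1--9 (1978)
\bibitem{BBG} Bartz, S., Bauschke, H.H., Gao, Y.: Baillon--Bruck--Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817 (2025)
\bibitem{BG} Bauschke, H.H., Gao, Y.: On a result by Baillon, Bruck, and Reich. arXiv:2404.04402 (2024)
\bibitem{DSA} Dinh, B.V., Son, D.X., Anh, T.V.: Extragradient algorithms for split equilibrium problem and nonexpansive mapping. arXiv:1508.04914 (2015)
\bibitem{He} He, Z.: The split equilibrium problem and its convergence algorithms. J. Inequal. Appl. 2012:162 (2012)
\bibitem{Hun} Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. \textbf{57}, 35--61 (2004)
\bibitem{KM} Kopeck\'a, E., M\"uller, V.: A product of three projections. Studia Math. \textbf{223}, 175--186 (2014)
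\bibitem{Mou} Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. \textbf{150}, 275--283 (2011)
\bibitem{Pas} Paszkiewicz, A.: The Amemiya--Ando conjecture falls. arXiv:1203.3354 (2012)
\bibitem{Sak} Sakai, M.: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. \textbf{59}, 109--120 (1995)
\end{thebibliography}
\end{document}
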